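# WHEN THE WARM-STARTED REGULARIZING LEVENBERG-MARQUARDT SCHEME IS OF OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We apply the regularizing Levenberg-Marquardt scheme to a sequence of nonlinear ill-posed problems with a moving solution, starting each run from the result of the previous one. We assume the strong Scherzer condition, a source condition of order $0<\nu\le1/2$, close consecutive solutions, and small noise. Then the optimal order of accuracy is retained, uniformly in the number of runs, if the source elements have bounded $p$-variation with $p<2/(2\nu+1)$ or $p=1$. For the remaining $p<2$ we obtain weaker rates, with a logarithmic loss at the critical exponent. All these rates are sharp, and uniform convergence fails for $p=2$, whenever the derivative is compact with singular values that decay at most geometrically.

*2020 AMS Mathematics subject classification.* Primary 65J15, 65J20.

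*Keywords and phrases.* Levenberg-Marquardt method, nonlinear ill-posed problems, dynamic inverse problems, warm start, discrepancy principle, $p$-variation.

**1. Introduction.** The regularizing Levenberg-Marquardt scheme of Hanke [**8**] solves a nonlinear ill-posed equation by successive Tikhonov steps for its linearizations. Each regularization parameter is chosen to reduce the linearized residual by a fixed factor, and the iteration is terminated by the discrepancy principle. After suboptimal rates by Rieder [**18**] and conditional results by Hochbruck and Hönig [**11**], Hanke [**9**] proved that the scheme is of optimal order under the strong Scherzer condition and a small source element. Jin [**14**] extended this theorem to other inexact Newton methods and to Hilbert scales.

As is pointed out in [**9**], the steps of this scheme are centered at the current iterate, whereas those of the iteratively regularized Gauß-Newton method [**1**] remain tied to the initial guess. This suggests using the scheme to monitor an object that changes with time. Whenever a new set of data, or *frame*, arrives, one resumes the iteration from the last reconstruction until the discrepancy principle is satisfied again. We ask whether the optimal order survives such *warm starts*.

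The static theory does not decide this. Monotonicity of the error only bounds it by the length of the path of the solution, which does not tend to zero with the noise level $\delta$. The source condition is reproduced along a run, but only up to a factor larger than two [**9**, Lemma 5.1 and Remark 5.2], so that repeating that argument would at best give a bound that is exponential in the number of frames.

Under the nonlinearity condition of [**9**], for close consecutive solutions and small noise, the answer depends on the $p$-variation of the source elements. For a source condition of order $0<\nu\le1/2$ the critical exponent is $p_\nu=2/(2\nu+1)$. If $p<p_\nu$ or $p=1$, the order is optimal, however many frames there are, and even if the solution moves far from the initial guess. If $p=p_\nu>1$, our bound has an additional factor $|\log\delta|^{1/(4\nu+2)}$, and for $p_\nu<p<2$ the rate is $\delta^{1-p/2}$. For $K$ solutions near the initial guess whose source elements are merely bounded, the optimal bound is multiplied by $\sqrt K$, as long as the product is small. These bounds are attained for every admissible operator whose derivative is compact with at most geometrically decaying singular values.

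The exponent $p_\nu$ has a simple explanation. The sum $S$ of all reciprocal regularization parameters acts as a time variable, and noise is amplified like $\delta\sqrt S$. A change of size $\omega$ in the source element can keep the iteration busy for a time $(\omega/\delta)^{p_\nu}$, and with warm starts these times add up.

For dynamic inverse problems in general we refer to Schmitt and Louis [**19**] and to Burger, Schuster and Wald [**3**]. Closest to our question are the online methods of Valkonen [**20**] and their regularization theory by Jauhiainen, Nabou and Valkonen [**12, 13**]. These approximate variational problems with explicit penalty terms, whereas our scheme relies on early stopping. Bounds in terms of path length are familiar from online optimization, cf. Zinkevich [**21**]. We know of no earlier sharp error bounds for an iterative regularization method with repeated warm starts.

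The results are stated in Section 2. Section 3 rewrites the scheme as a perturbed implicit Euler method, which is analyzed in Section 4. Sections 5 and 6 establish the upper bounds by estimating a time average of the residuals, in place of the stepwise estimates of [**9, 14**]. Section 7 contains the lower bounds, and a remark on how the accumulated error can be removed.

**2. Setting of the problem.** Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be Fréchet differentiable on an open domain. Throughout we assume that

$$\|F'(x)\|\le1, \tag{2.1}$$

and that the strong Scherzer condition [**9, 10**] holds: for all $x,\tilde x\in\mathcal D(F)$ there is a bounded linear operator $R(x,\tilde x)$ on $\mathcal Y$ with

$$F'(x)=R(x,\tilde x)F'(\tilde x),\qquad \|R(x,\tilde x)-I\|\le C_R\|x-\tilde x\|. \tag{2.2}$$

We seek $x_1^\dagger,\dots,x_K^\dagger$ from data $y_k^\delta$ that satisfy

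$$\|y_k^\delta-y_k\|\le\delta,\qquad y_k=F(x_k^\dagger), \tag{2.3}$$

where $\delta>0$. The initial guess is $x_0$, and it is convenient to put $x_0^\dagger=x_0$ and $y_0=F(x_0)$. We suppose that $\mathcal D(F)$ contains the ball of radius $1/C_R$ around each $x_k^\dagger$; this can be arranged by enlarging $C_R>0$.

Fix parameters $0<\rho<1$ and $\tau>1/\rho$. Given an iterate $x$ and data $y^\delta$, write $A=F'(x)$ and $r=y^\delta-F(x)$. One step of the scheme leads to $x_+=x+h$, where

$$h=(A^*A+\alpha I)^{-1}A^*r,\qquad \|r-Ah\|=\rho\|r\|, \tag{2.4}$$

the second equation determining $\alpha>0$. In the *warm-started scheme* we put $x_0^\delta=x_0$. For $k=1,\dots,K$ we iterate (2.4) with data $y_k^\delta$, beginning at $x_{k-1}^\delta$, and denote by $x_k^\delta$ the first iterate with

$$\|y_k^\delta-F(x_k^\delta)\|\le\tau\delta. \tag{2.5}$$

Thus $k$ counts frames, and a frame may require no step at all. The error is denoted by $e_k=x_k^\delta-x_k^\dagger$.

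Our source condition reads

$$x_k^\dagger-x_0=\big(F'(x_0)^*F'(x_0)\big)^\nu w_k,\qquad w_0=0,\qquad 0<\nu\le1/2, \tag{2.6}$$

and we measure the motion of the solution by

$$\operatorname{var}_p(w)=\max_{0\le k_0<\dots<k_m\le K}\Big(\sum_{i=1}^m\|w_{k_i}-w_{k_{i-1}}\|^p\Big)^{1/p}.$$

For a single frame with $\|w_1\|\le V$ the optimal order of accuracy is, cf. [**6**],

$$E_{\rm opt}(V)=V^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}.$$

We abbreviate $\mu=\nu+1/2$ and $p_\nu=1/\mu$, and define, for $1\le p<2$,

$$\mathcal E=\begin{cases}E_{\rm opt}(V)& p<p_\nu\ \text{ or }\ p=1,\\[2pt] E_{\rm opt}(V)\,\big(\log(V/\delta)\big)^{1/(4\nu+2)}& p=p_\nu>1,\\[2pt] V^{p/2}\delta^{1-p/2}& p>p_\nu.\end{cases} \tag{2.7}$$

**Theorem 2.1.** *Let $1\le p<2$ and $L>0$. There are $\eta>0$, depending only on $\rho,\tau,\nu,p$, and $C>0$, depending in addition on $L$, with the following property. Assume* (2.1)–(2.3) *and* (2.6), *with $\operatorname{var}_p(w)\le V$ and $2\delta\le V\le L/C_R$, and let*

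$$C_R\max_k\|x_k^\dagger-x_{k-1}^\dagger\|\le\eta,\qquad C\,C_R\,\mathcal E\le\eta. \tag{2.8}$$

*Then the warm-started scheme is well-defined, frame $k$ requires at most $C\log(2+\|y_k-y_{k-1}\|/\delta)$ steps, and*

$$\max_k\|x_k^\delta-x_k^\dagger\|\le C\mathcal E.$$

The second condition in (2.8) holds for all small $\delta$. Neither $V$ nor the diameter of the path has to be small, and the scheme uses none of $\nu,p,V$. If the $w_k$ are consecutive samples of a curve on $[0,1]$ with Hölder exponent $\beta\le1$, then $\operatorname{var}_{1/\beta}(w)$ is bounded by the Hölder constant. For $\beta>\nu+1/2$ the theorem therefore gives the optimal order at arbitrarily high frame rates.

**Theorem 2.2.** *There are $\eta,C>0$, depending only on $\rho,\tau,\nu$, with the following property. Assume* (2.1)–(2.3) *and* (2.6), *with $\|w_k\|\le\omega$ and $C_R\|x_k^\dagger-x_0\|\le\eta$ for all $k$. If $C\,C_R\sqrt K\,E_{\rm opt}(\omega)\le\eta$, then the warm-started scheme is well-defined, and*

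$$\max_k\|x_k^\delta-x_k^\dagger\|\le C\sqrt K\,E_{\rm opt}(\omega).$$

In the next theorem an *example* consists of solutions and data that satisfy (2.3) and (2.6), and for which the warm-started scheme is well-defined.

**Theorem 2.3.** *Let $F$ satisfy* (2.1) *and* (2.2), *and let $\mathcal D(F)$ contain the ball of radius $2/C_R$ around $x_0$. Assume that $F'(x_0)$ is compact, with infinitely many singular values $\sigma_1\ge\sigma_2\ge\dots>0$, and that $\inf_i\sigma_{i+1}/\sigma_i>0$.*

(a) *For $1\le p<2$ there is $c>0$ such that, for every $V>0$ and all sufficiently small $\delta$, there is an example with $\operatorname{var}_p(w)\le V$ and $\|e_K\|\ge c\,\mathcal E$.*

(b) *There is $c>0$ such that, whenever $K\ge1/c$, $\delta\le c\,\omega$ and $C_R\sqrt K E_{\rm opt}(\omega)\le c$, there is an example with $K$ frames, $\max_k\|w_k\|\le\omega$, and $\|e_K\|\ge c\sqrt K E_{\rm opt}(\omega)$.*

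(c) *For all $V,\eta>0$ there is $c>0$ such that, for all sufficiently small $\delta$, there is an example with $\operatorname{var}_2(w)\le V$, $C_R\max_k\|x_k^\dagger-x_0\|\le\eta$, and $\|e_K\|\ge c$.*

*The examples in* (a) *and* (b) *satisfy the hypotheses of Theorems* 2.1 *(with $L=C_RV$) and* 2.2, *respectively. If $F$ is linear, then in each example the noise $y_k^\delta-y_k$ is the same in all frames.*

Below, $\lesssim$ denotes an inequality up to a factor that depends only on $\rho,\tau,\nu,p$, unless stated otherwise.

**3. Some auxiliary results.** Let $a$ and the segment from $\tilde x$ to $x$ lie in $\mathcal D(F)$. Integrating (2.2) along the segment gives

$$\|F(x)-F(\tilde x)-F'(a)(x-\tilde x)\|\le C_R\max\{\|x-a\|,\|\tilde x-a\|\}\,\|F'(a)(x-\tilde x)\|. \tag{3.1}$$

In particular, if $x$ and $\tilde x$ are within $1/(2C_R)$ of $a$, then

$$\tfrac12\|F'(a)(x-\tilde x)\|\le\|F(x)-F(\tilde x)\|\le2\|F'(a)(x-\tilde x)\|. \tag{3.2}$$

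As the solution moves, we have to transfer the source condition to other points $a$. This is the content of [**9**, Proposition 3.1], which we use in the following form: there is a linear operator $W$ with

$$\big(F'(x_0)^*F'(x_0)\big)^\nu=\big(F'(a)^*F'(a)\big)^\nu W,\qquad \|W\|\le c_0:=1+C_R\|a-x_0\|. \tag{3.3}$$

Indeed, $F'(x_0)^*F'(x_0)\le c_0^2F'(a)^*F'(a)$ by (2.2). The Heinz inequality allows us to raise this to the power $2\nu\le1$, and Douglas' factorization lemma [**5**] then provides $W$ with $\|W\|\le c_0^{2\nu}$.

The next lemma combines the monotonicity argument of [**8**] with a representation of the step in terms of a frozen derivative; compare [**9**, (4.2)]. We fix $\kappa=(1+1/(\rho\tau))/2$, so that $1/(\rho\tau)<\kappa<1$.

**Lemma 3.1.** *There is $0<\eta_0\le1/4$, depending only on $\rho$ and $\tau$, such that the following holds. Let $x,x^\dagger,a\in\mathcal D(F)$ and $e=x-x^\dagger$, and let $\mathcal D(F)$ contain the closed ball of radius $\|e\|$ around $x^\dagger$. Assume that $\xi=y^\delta-F(x^\dagger)$ and $r=y^\delta-F(x)$ satisfy $\|\xi\|\le\delta$ and $\|r\|>\tau\delta$, and that*

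$$C_R\max\{\|e\|,\|x-a\|\}\le\varepsilon\le\eta_0.$$

*Then the step* (2.4) *is well-defined. With $t=1/\alpha$, $e_+=x_+-x^\dagger$ and $T=F'(a)$, there are $g,z\in\mathcal Y$ such that*

$$h=tT^*g,\qquad g=-Te_++\xi+z,\qquad \|z\|\lesssim\varepsilon\|g\|,\qquad \delta\le\kappa\|g\|. \tag{3.4}$$

*Moreover,*

$$\|h\|^2\lesssim t\|g\|^2\lesssim\|e\|^2-\|e_+\|^2,\qquad \|y^\delta-F(x_+)\|\le\frac{1+\rho}2\,\|r\|. \tag{3.5}$$

*Proof.* By (3.1) we have $r=-Ae+\xi+z_0$ with $\|z_0\|\le\varepsilon\|Ae\|$. Hence $\|Ae\|\le4\|r\|$ and, for small $\eta_0$,

$$\|\xi+z_0\|\le(1/\tau+4\varepsilon)\|r\|\le\kappa\rho\|r\|.$$

The linearized residual is $\ell=r-Ah=(I+tAA^*)^{-1}r$. As $t$ runs from $0$ to $\infty$, its norm decreases strictly from $\|r\|$ to $\operatorname{dist}(r,\mathcal R(A))\le\kappa\rho\|r\|$. So there is exactly one $t$ with $\|\ell\|=\rho\|r\|$. From $h=tA^*\ell$ and $\ell=-Ae_++\xi+z_0$ we obtain

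$$\|e\|^2-\|e_+\|^2-\|h\|^2=-2t\langle Ae_+,\ell\rangle\ge2(1-\kappa)\,t\|\ell\|^2.$$

In particular $x_+\in\mathcal D(F)$ and $\|h\|\le\|e\|$. Since $\|Ah\|\le\|r\|$, we also have $\|h\|^2=t\langle\ell,Ah\rangle\le t\|\ell\|^2/\rho$, and (3.1) gives $\|y^\delta-F(x_+)\|\le(\rho+\varepsilon)\|r\|$.

Now put $g=R(x,a)^*\ell$. Then $h=tT^*g$ and $\|g-\ell\|\le\varepsilon\|\ell\|$. For small $\eta_0$ this proves (3.5), and also $\kappa\|g\|\ge\kappa(1-\varepsilon)\rho\tau\delta\ge\delta$. The second identity in (3.4) holds with

$$z=z_0+(g-\ell)+(T-A)e_+,$$

and $\|(T-A)e_+\|\le\varepsilon\|Ae_+\|\le2\varepsilon\|\ell\|$ by (2.2). □

Consequently, if frame $k$ begins within $\eta_0/C_R$ of $x_k^\dagger$, then its steps are well-defined, the distance to $x_k^\dagger$ does not increase, and the residual decays geometrically. At its end we have

$$\|F(x_k^\delta)-y_k\|\le(\tau+1)\delta, \tag{3.6}$$

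which is also true for $k=0$. The initial residual of frame $k$ is thus at most $(\tau+2)\delta+\|y_k-y_{k-1}\|$, and this will give the step count in Theorem 2.1.

**4. Analysis of the linearized recursion.** In this section $T$ is any linear operator with $\|T\|\le1$, and $B=TT^*$. We fix $1<p<2$ and $q=(1+p)/2$. Let $t_1,\dots,t_N>0$ be arbitrary, and put $s_n=t_1+\dots+t_n$, $s_0=0$ and $S=s_N$. For $f=(f_1,\dots,f_N)\in\mathcal Y^N$ we define $g=\mathcal Hf$ by

$$g_n+B\sum_{j=1}^nt_jg_j=f_n,\qquad n=1,\dots,N. \tag{4.1}$$

The $g_n$ are the difference quotients of the implicit Euler method for $u'+Bu=f$, $u(0)=0$. We use the averaged norms

$$|f|_q=\Big(\frac1S\sum_{n=1}^Nt_n\|f_n\|^q\Big)^{1/q},$$

and likewise $|f|_1$ and $|f|_2$, so that $|f|_1\le|f|_q\le|f|_2$.

Our first tool is maximal regularity. By de Simon's theorem [**4**], the solution of $u'+Bu=f$, $u(0)=0$, satisfies

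$$\|u'\|_{L^q(0,\infty;\mathcal Y)}\le C_q\|f\|_{L^q(0,\infty;\mathcal Y)}. \tag{4.2}$$

The constant does not depend on $B\ge0$, because the multiplier $i\zeta(i\zeta+B)^{-1}$ satisfies the hypotheses of Mikhlin's theorem in Hilbert spaces [**2**, Theorem 6.1.6] with universal bounds. Discrete versions of (4.2) are well known, see, e.g., [**16, 17**]. As we have no control over the ratios of the $t_n$, we derive the version that we need.

**Lemma 4.1.** *We have $|\mathcal Hf|_2\le|f|_2$ and $|\mathcal Hf|_q\le C_q|f|_q$. If $f_n=Te$ for all $n$, then $|\mathcal Hf|_2\le S^{-1/2}\|e\|$.*

*Proof.* Let $u_n=\sum_{j\le n}t_jg_j$. Then

$$\sum_n t_n\langle Bu_n,g_n\rangle=\sum_n\langle Bu_n,u_n-u_{n-1}\rangle\ge\tfrac12\langle Bu_N,u_N\rangle\ge0,$$

and the first claim follows by testing (4.1) with $t_ng_n$.

For the second claim let $\zeta_1,\dots,\zeta_N$ be independent exponential random variables with means $t_1,\dots,t_N$. Put $Z_n=\zeta_1+\dots+\zeta_n$ and $I_n=(Z_{n-1},Z_n]$. Let $u$ solve the differential equation whose right-hand side is $f_n$ on $I_n$ and zero beyond $Z_N$. On $I_n$ we have

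$$u'(s)=e^{-(s-Z_{n-1})B}\big(f_n-Bu(Z_{n-1})\big).$$

Since $u(Z_{n-1})$ is independent of $\zeta_n$, and $\mathbb P(\zeta_n>s)=e^{-s/t_n}$, it follows that

$$\mathbb E\int_{I_n}u'\,ds=t_n(I+t_nB)^{-1}\big(f_n-B\,\mathbb Eu(Z_{n-1})\big).$$

By induction, $\mathbb Eu(Z_n)=u_n$, and the last expression equals $t_ng_n$. Hölder's inequality gives $t_n\|g_n\|^q\le\mathbb E\int_{I_n}\|u'\|^q\,ds$. We sum over $n$ and apply (4.2) under the expectation.

Finally, if $f_n=Te$, then $g_n=\prod_{i\le n}(I+t_iB)^{-1}Te$. The third claim follows because, for $\lambda\ge0$,

$$\sum_nt_n\lambda\prod_{i\le n}(1+t_i\lambda)^{-2}\le\sum_nt_n\lambda\prod_{i\le n}(1+t_i\lambda)^{-1}=1-\prod_{i\le N}(1+t_i\lambda)^{-1}\le1.\qquad\square$$

The second tool estimates the residual that is caused by the motion of the solution. Let

$$\Psi(s)=\begin{cases}s^{-\mu}&p<p_\nu,\\ s^{-\mu}\sqrt{\log(2+s)}&p=p_\nu,\\ s^{-1/p}&p>p_\nu.\end{cases}$$

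**Lemma 4.2.** *Let $f_n=T(T^*T)^\nu v_n$ and $v_0=0$. Assume that either*

(a) *$\operatorname{var}_p(v)\le V$, or*

(b) *$p<p_\nu$, $\max_n\|v_n\|\le VK^{-\mu}$, and $\{1,\dots,N\}$ splits into at most $K$ intervals on which $v$ is constant.*

*Then $|\mathcal Hf|_q\lesssim V\Psi(S)$.*

*Proof.* By the polar decomposition, $T(T^*T)^\nu=B^\mu U$ with $\|U\|\le1$, so we may assume that $f_n=B^\mu v_n$ with $v_n\in\mathcal Y$. Fix $n$ and define

$$P_j(\lambda)=\prod_{i=j}^n(1+t_i\lambda)^{-1}\quad(1\le j\le n),\qquad P_0=0,\qquad \pi_j=P_{j+1}-P_j\quad(0\le j<n).$$

Equation (4.1) means that $(I+t_jB)g_j=g_{j-1}+f_j-f_{j-1}$, with $f_0=g_0=0$. Therefore

$$g_n=\sum_{j=1}^nP_j(B)(f_j-f_{j-1})=\sum_{j=0}^{n-1}\pi_j(B)B^\mu(v_n-v_j).$$

We have $\pi_0=P_1$, and $\pi_j(\lambda)=t_j\lambda P_j(\lambda)$ for $j\ge1$. Hence $0\le\pi_j\le2\pi_j(\lambda)$ on the interval $(\lambda,2\lambda]$. Let $Q_\lambda$ be the spectral projection of $B$ for this interval, where $\lambda$ runs through $1/2,1/4,1/8,\dots$. Then $\|g_n\|^2=\sum_\lambda\|Q_\lambda g_n\|^2$, and

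$$\|Q_\lambda g_n\|\le4\lambda^\mu\sum_{j=0}^{n-1}\pi_j(\lambda)\|v_n-v_j\|. \tag{4.3}$$

The weights satisfy

$$\sum_{j=0}^m\pi_j(\lambda)=P_{m+1}(\lambda)\le\frac1{1+\lambda(s_n-s_m)},\qquad 0\le m<n. \tag{4.4}$$

In case (a) we introduce the maximal function

$$M_n=\max_{0\le j<n}\frac{\|v_n-v_j\|}{(s_n-s_j)^{1/p}}.$$

By (4.4), the indices with $s_n-s_j>s$ have total weight at most $1/(1+\lambda s)$. Since $p>1$, this yields

$$\sum_j\pi_j(\lambda)(s_n-s_j)^{1/p}\le\frac1p\int_0^S\frac{s^{1/p-1}}{1+\lambda s}\,ds\lesssim\min\{S,1/\lambda\}^{1/p}.$$

Inserting this into (4.3) and splitting the dyadic sum at $\lambda=1/S$, we find

$$\|g_n\|^2\lesssim M_n^2\sum_\lambda\lambda^{2\mu}\min\{S,1/\lambda\}^{2/p}\lesssim M_n^2\,S^{2/p}\,\Psi(S)^2. \tag{4.5}$$

The logarithm arises because, for $p=p_\nu$, every $\lambda\ge1/S$ contributes one to the sum.

We estimate $M_n$ by the covering argument for the Hardy-Littlewood maximal function. Given $\gamma>0$, take the largest $n$ with $M_n>\gamma$, and an index $j$ at which the maximum is attained. Continue with the largest $n'\le j$ for which $M_{n'}>\gamma$, and so on. The resulting intervals $(j,n]$ are disjoint, they cover all indices at which $M$ exceeds $\gamma$, and they satisfy $s_n-s_j\le\gamma^{-p}\|v_n-v_j\|^p$. Thus $\sum_{M_n>\gamma}t_n\le(V/\gamma)^p$. As $q<p$, we conclude that

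$$\sum_nt_nM_n^q\le\int_0^\infty q\gamma^{q-1}\min\{S,(V/\gamma)^p\}\,d\gamma\lesssim S\,(VS^{-1/p})^q.$$

Together with (4.5) this is the assertion.

In case (b) we have $\mu<\mu q<1$. Put $\omega=VK^{-\mu}$, and let $n$ belong to an interval of constancy $(m,m']$. Only the terms with $j\le m$ contribute to (4.3), so that (4.4) gives

$$\|g_n\|^2\lesssim\omega^2\sum_\lambda\frac{\lambda^{2\mu}}{(1+\lambda(s_n-s_m))^2}\lesssim\omega^2(s_n-s_m)^{-2\mu}.$$

Comparison with an integral shows that

$$\sum_{m<n\le m'}t_n\|g_n\|^q\lesssim\omega^q(s_{m'}-s_m)^{1-\mu q}.$$

By concavity, the sum of the right-hand sides over all intervals is at most $\omega^qK^{\mu q}S^{1-\mu q}=S\,(VS^{-\mu})^q$. □

**5. The induction step.** We first treat a block of frames during which the solution stays in a small ball, so that one derivative can be used for all steps.

**Lemma 5.1.** *Let $1<p<2$, and let $\eta>0$ be sufficiently small, depending only on $\rho,\tau,\nu,p$. Assume* (2.6), *where either $\operatorname{var}_p(w)\le V$ and $V\ge2\delta$, or $p<p_\nu$ and $\max_i\|w_i\|\le VK^{-\mu}$. Let $0\le m<k\le K$, let the scheme be well-defined up to frame $k-1$, and suppose that $C_R\|x_m^\dagger-x_0\|\le L$ and*

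$$C_R\|e_i\|\le\eta\quad(m\le i<k),\qquad C_R\|x_i^\dagger-x_m^\dagger\|\le2\eta\quad(m\le i\le k).$$

*Then frame $k$ is well-defined, and*

$$\|e_k\|\le C_1\big(\|e_m\|+\mathcal E\big),$$

*where $C_1\ge1$ depends only on $\rho,\tau,\nu,p$ and $L$.*

*Proof.* Each of the frames $m+1,\dots,k$ begins within $5\eta/C_R$ of its solution. If $7\eta\le\eta_0$, then Lemma 3.1 applies to all their steps with $a=x_m^\dagger$ and $\varepsilon=7\eta$. Put $T=F'(x_m^\dagger)$. Number these steps consecutively by $n=1,\dots,N$, and let step $n$ belong to frame $k(n)$. Assume for the moment that $N\ge1$.

The iterate after step $n$ is $x_m^\delta+T^*\sum_{j\le n}t_jg_j$. Hence (3.3) and (3.4) show that $g=\mathcal Hf$ with

$$f_n=T(T^*T)^\nu W(w_{k(n)}-w_m)-Te_m+\big(y_{k(n)}^\delta-y_{k(n)}\big)+z_n,$$

where $\|W\|\le1+L$. We apply Lemma 4.2 to the first term, the two $|\cdot|_2$-estimates of Lemma 4.1 to the next two, and its $|\cdot|_q$-estimate to the last. This gives

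$$|g|_q\le C'(1+L)V\Psi(S)+S^{-1/2}\|e_m\|+\delta+C'\eta\,|g|_q,$$

with $C'$ independent of $L$. The coefficient of $\delta$ is one, and $\delta\le\kappa|g|_q$ by (3.4). So the last two terms can be absorbed if $C'\eta\le(1-\kappa)/2$. Allowing the constants to depend on $L$ for the rest of this proof, we arrive at

$$\delta\le|g|_q\lesssim V\Psi(S)+S^{-1/2}\|e_m\|. \tag{5.1}$$

Let $S_*=(\mathcal E/\delta)^2$. In the three cases of (2.7), $S_*$ equals $\Lambda^{1/\mu}$, $(\Lambda\sqrt{\log\Lambda})^{1/\mu}$ and $\Lambda^p$, respectively, where $\Lambda=V/\delta$. In each case

$$V\Psi(S_*)\lesssim\delta,\qquad V\lesssim\delta S_*^\mu. \tag{5.2}$$

As $\mu$ and $1/p$ belong to $(1/2,1]$, the quotient $\Psi(S)/\Psi(S_*)$ is at most $S_*/S$ for $S\le S_*$, and at most a constant times $(S_*/S)^{1/2}$ for $S\ge S_*$. With

$$\bar S=S_*+\|e_m\|^2/\delta^2,$$

inequality (5.1) therefore implies

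$$\delta\le|g|_q\lesssim\delta\max\big\{\bar S/S,\ (\bar S/S)^{1/2}\big\}.$$

It follows first that $S\lesssim\bar S$, and then that

$$\sum_{n=1}^Nt_n\|g_n\|\le S\,|g|_q\lesssim\delta\bar S. \tag{5.3}$$

The resulting bound for the sum is trivially true for $N=0$.

To estimate the error we write

$$e_k=e_m+T^*\sum_{n=1}^Nt_ng_n-(T^*T)^\nu W(w_k-w_m).$$

Let $Q$ be the spectral projection of $T^*T$ for $[0,1/\bar S]$. By (5.2) and (5.3),

$$\|Qe_k\|\lesssim\|e_m\|+\bar S^{-1/2}\,\delta\bar S+\bar S^{-\nu}V\lesssim\delta\bar S^{1/2}.$$

On the other hand, (3.2) and (3.6) give

$$\|(I-Q)e_k\|\le\bar S^{1/2}\|Te_k\|\le2(\tau+1)\,\delta\bar S^{1/2}.$$

Since $\delta\bar S^{1/2}\le\mathcal E+\|e_m\|$, the proof is complete. □

This argument does not cover $p=p_\nu=1$, where there is no room for an exponent $1<q<p$. In that case we show that the squared error grows at most additively. The estimate of the source element in the following proof adapts an idea of Jin [**15**] for Landweber-type methods, see also [**7**, Section 4].

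**Lemma 5.2.** *Let $\eta>0$ be sufficiently small, depending only on $\rho$ and $\tau$. Let the scheme be well-defined up to frame $k-1$, with $C_R\|e_{k-1}\|\le\eta$, and assume that*

$$x_k^\dagger-x_{k-1}^\dagger=F'(x_k^\dagger)^*v,\qquad C_R\|x_k^\dagger-x_{k-1}^\dagger\|\le2\eta.$$

*Then frame $k$ is well-defined, and $\|e_k\|^2\le\|e_{k-1}\|^2+C_2\,\delta\|v\|$, where $C_2$ depends only on $\rho$ and $\tau$.*

*Proof.* The frame is well-defined by Lemma 3.1. We compare its iterates $x^{(0)}=x_{k-1}^\delta,x^{(1)},\dots$ with the point

$$a=x_k^\dagger+e_{k-1},$$

which retains the old error. Put $T=F'(a)$ and $d_n=x^{(n)}-a$. From (3.6) and two applications of (3.2) we obtain

$$\|Te_{k-1}\|\le2(\tau+1)\delta,\qquad \|y_k^\delta-F(a)\|\le\delta':=(4\tau+5)\delta. \tag{5.4}$$

Furthermore, $d_0=x_{k-1}^\dagger-x_k^\dagger=T^*u_0$ with $u_0=-R(x_k^\dagger,a)^*v$, so that $\|u_0\|\le2\|v\|$.

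As long as the residual exceeds $\tau\delta'$, Lemma 3.1 also applies with $(a,\delta')$ in place of $(x^\dagger,\delta)$, and with $\varepsilon=C_R\|d_{n-1}\|\le2\eta$ in step $n$. For these steps we have $d_n=T^*u_n$, where

$$u_n=u_{n-1}+t_ng_n,\qquad g_n=-Td_n+\xi'+z_n,\qquad \|\xi'\|\le\delta'\le\kappa\|g_n\|.$$

In particular, $(I+t_nTT^*)g_n=-TT^*u_{n-1}+\xi'+z_n$. For small $\eta$ we have $\|\xi'+z_n\|\le\frac{1+\kappa}2\|g_n\|$, and hence

$$t_n\|g_n\|\lesssim\|u_{n-1}\|. \tag{5.5}$$

Next, we compute

$$\|u_n\|^2-\|u_{n-1}\|^2=-2t_n\|d_n\|^2+2t_n\langle u_n,\xi'+z_n\rangle-t_n^2\|g_n\|^2.$$

By (3.4) and (3.5), $\|z_n\|\lesssim C_R\big(\|d_n\|+t_n^{1/2}\|g_n\|\big)\|g_n\|$. Young's inequality therefore gives

$$2t_n\|u_n\|\|z_n\|\le t_n\|d_n\|^2+t_n^2\|g_n\|^2+\beta_n\|u_n\|^2,\qquad 0\le\beta_n\lesssim C_R^2\,t_n\|g_n\|^2,$$

and thus

$$(1-\beta_n)\|u_n\|^2\le\|u_{n-1}\|^2-t_n\big(\|d_n\|^2-2\delta'\|u_n\|\big). \tag{5.6}$$

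By (3.5) we have $\sum\beta_n\lesssim C_R^2\|d_0\|^2\le4\eta^2$, so we may assume that $\sum\beta_n\le1/2$.

Let $n\ge0$ be the first index at which the residual is at most $\tau\delta'$ or $\|d_n\|^2\le2\delta'\|u_n\|$. It occurs no later than the end of the frame. If $n\ge1$, then (5.6) for the preceding steps yields $\|u_{n-1}\|^2\le2\|u_0\|^2$, and (5.5) gives $\|u_n\|\lesssim\|v\|$. This bound also holds for $n=0$.

If the residual at index $n$ is at most $\tau\delta'$, then $\|d_n\|^2=\langle u_n,Td_n\rangle\le2(\tau+1)\delta'\|u_n\|$ by (3.2). In either case, therefore, $\|d_n\|^2\lesssim\delta\|v\|$. The remaining steps do not increase the distance to $x_k^\dagger$, so that

$$\|e_k\|^2\le\|e_{k-1}+d_n\|^2=\|e_{k-1}\|^2+2\langle Te_{k-1},u_n\rangle+\|d_n\|^2.$$

The claim now follows from (5.4). □

**6. Proof of Theorems 2.1 and 2.2.** We begin with Theorem 2.1 for $p>1$, and take $\eta$ from Lemma 5.1. Let $m_0=0$, and let $m_{i+1}$ be the first index $k>m_i$ with $C_R\|x_k^\dagger-x_{m_i}^\dagger\|>\eta$. This produces indices $m_1<\dots<m_M$, and we put $m_{M+1}=K$. By (2.8),

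$$C_R\|x_k^\dagger-x_{m_i}^\dagger\|\le2\eta,\qquad m_i\le k\le m_{i+1}.$$

Since $\|x_k^\dagger-x_m^\dagger\|\le\|w_k-w_m\|$, we also have $C_R\|x_k^\dagger-x_0\|\le L$ for all $k$, and $M\le(L/\eta)^p$.

Choose $C\ge(2C_1)^{1+(L/\eta)^p}$. We claim that the scheme is well-defined and that

$$\|e_k\|\le(2C_1)^{i+1}\mathcal E,\qquad m_i<k\le m_{i+1}.$$

If this is true for all frames before $k$, then (2.8) shows that their errors are at most $\eta/C_R$. Lemma 5.1 with $m=m_i$ then gives the claim for $k$, because $e_0=0$ and $C_1((2C_1)^i+1)\le(2C_1)^{i+1}$. This proves the error bound.

If $p=1<p_\nu$, we apply this result with the exponent $(1+p_\nu)/2$. This does not increase the variation and does not change $\mathcal E$.

If $p=p_\nu=1$, then $\nu=1/2$. By (3.3) and the polar decomposition,

$$x_k^\dagger-x_{k-1}^\dagger=F'(x_k^\dagger)^*v_k,\qquad \|v_k\|\le\big(1+C_R\|x_k^\dagger-x_0\|\big)\|w_k-w_{k-1}\|. \tag{6.1}$$

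Lemma 5.2 and induction yield $\|e_k\|^2\le C_2(1+L)\,\delta V=C_2(1+L)\,\mathcal E^2$. The required smallness of $e_{k-1}$ again follows from (2.8).

In all cases the step count follows from the remark after Lemma 3.1, with a larger $C$ if necessary. This completes the proof of Theorem 2.1.

For Theorem 2.2 with $\nu<1/2$ we take $p=(1+p_\nu)/2$ and $V=K^\mu\omega$, so that $\mathcal E=\sqrt K E_{\rm opt}(\omega)$. The assertion follows by induction from the second alternative of Lemma 5.1, with $m=0$ and $L=1$. For $\nu=1/2$, (6.1) holds with $\|v_k\|\le4\omega$, and induction with Lemma 5.2 gives $\|e_k\|^2\le4C_2\,k\,\omega\delta$. □

**7. Proof of Theorem 2.3.** Let $T=F'(x_0)$ have the singular system $(\sigma_i;\varphi_i,\psi_i)$, with $T\varphi_i=\sigma_i\psi_i$. By assumption there is $0<\chi\le1/2$ such that each interval $(\chi\lambda,\lambda]$ with $0<\lambda\le\sigma_1^2$ contains $\sigma_i^2$ for at least two indices $i$. In this section the constants may depend on $T$.

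We prescribe the iterates first, and then determine solutions and data that produce them. A lacunary sum of rotations, as in Weierstrass' function, keeps the iteration running, while the noise accumulates in one further singular component.

**Lemma 7.1.** *There are positive constants $\varepsilon,c,C$, depending only on $\rho,\tau,\nu$ and $T$, with the following property. Let $J,K\in\mathbb N$ and $t$ satisfy*

$$t\ge t_0:=1/(\varepsilon\sigma_1^2),\qquad K\ge\chi^{-J}/\varepsilon,\qquad C_R\,\delta\sqrt{Kt}\le c.$$

*Then there is an example with $K$ frames, each of which takes exactly one step with $\alpha=1/t$, such that*

$$\|e_K\|\ge c\,\delta\sqrt{Kt},\qquad \max_k\|x_k^\dagger-x_0\|\le C\delta\sqrt{Kt}, \tag{7.1}$$

$$\max_k\|w_k\|\le C\delta\,t^\mu\quad\text{if }J=1, \tag{7.2}$$

$$\operatorname{var}_{p_\nu}(w)\le C\delta K^\mu\big(1+t^\mu/\sqrt J\big)\quad\text{if }\nu<1/2. \tag{7.3}$$

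*For linear $F$ the noise is the same in all frames.*

*Proof.* The number $0<\varepsilon<1/2$ will be chosen small in terms of $\rho$ and $\tau$. Let $\theta_j=\varepsilon\chi^{j-1}$ for $j=1,\dots,J$. For each $j$ select two indices $i=i(j),i'(j)$ with $\chi\theta_j<t\sigma_i^2\le\theta_j$, and select $m$ with $\chi/K<t\sigma_m^2\le1/K$. By our hypotheses these indices exist, are distinct, and differ from $1$.

Put $b=(1+\rho)\tau/2$, so that $\rho\tau<b<\tau$, and define

$$o_k=\frac{b\delta}{\sqrt J}\sum_{j=1}^J\big(\cos(k\theta_j)\psi_{i(j)}+\sin(k\theta_j)\psi_{i'(j)}\big),\qquad \xi=\varepsilon\delta\,\psi_m,$$

$$g_k=o_k+(1+t\sigma_m^2)^{-k}\,\xi+\frac{a_k}{t\sigma_1^2}\,\psi_1.$$

Note that $\|o_k\|=b\delta$. The real numbers $a_k$ will be chosen successively, subject to

$$|a_k|\le2b\delta/\rho,\qquad a_k\,(a_1+\dots+a_{k-1})\le0. \tag{7.4}$$

All their partial sums are then bounded in modulus by $2b\delta/\rho$. With the generalized inverse $T^\dagger$ we set

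$$x_k=x_0+tT^*(g_1+\dots+g_k),\qquad x_k^\dagger=x_k+T^\dagger(g_k-\xi),\qquad 1\le k\le K.$$

We first estimate these elements for any choice of the $a_k$ that satisfies (7.4). In the expansion of $x_k^\dagger-x_0$ the coefficient of $\varphi_m$ vanishes, and that of $\varphi_1$ is at most $4b\delta/(\rho\sigma_1)$ in modulus. For $i=i(j)$ the coefficient of $\varphi_i$ is

$$\frac{b\delta}{\sqrt J\,\sigma_i}\Big[\cos(k\theta_j)+t\sigma_i^2\sum_{l=1}^k\cos(l\theta_j)\Big], \tag{7.5}$$

and for $i=i'(j)$ the cosines are replaced by sines. The bracket is bounded by $1+\pi$, and it changes by at most $2\theta_j$ from $k$ to $k+1$.

Thus $T(x_k^\dagger-x_0)$ and $T(x_k-x_k^\dagger)$ have norms $\lesssim\delta$. All singular values involved are at least $(\chi/(Kt))^{1/2}$. This proves the second part of (7.1), and the same bound for $x_k-x_0$. For sufficiently small $c$, all $x_k$ and $x_k^\dagger$ therefore lie within $\varepsilon/C_R$ of $x_0$. Moreover,

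$$\langle x_K-x_K^\dagger,\varphi_m\rangle=\frac{\varepsilon\delta}{\sigma_m}\big(1-(1+t\sigma_m^2)^{-K}\big)\ge\frac{\varepsilon\chi}2\,\delta\sqrt{Kt}. \tag{7.6}$$

Next we choose $a_k$ and the data, given $a_1,\dots,a_{k-1}$. Write $A=F'(x_{k-1})=RT$, where $\|R-I\|\le\varepsilon$, and put

$$\ell=(R^*)^{-1}g_k,\qquad h=x_k-x_{k-1}=tA^*\ell,\qquad r=\ell+Ah,\qquad y_k^\delta=F(x_{k-1})+r.$$

Then $r=(I+tAA^*)\ell$, so that $h$ satisfies the first equation of (2.4) with $\alpha=1/t$. With $O$-constants depending only on $\rho$ and $\tau$, we have

$$\ell=o_k+O(\varepsilon\delta),\qquad Th=a_k\psi_1+O(\varepsilon\delta),\qquad r=o_k+a_k\psi_1+O(\varepsilon\delta).$$

For small $\varepsilon$ the continuous function $a_k\mapsto\|\ell\|-\rho\|r\|$ is therefore positive at $0$ and negative at $\pm2b\delta/\rho$. It has a zero of either sign, and we take one that complies with (7.4). Now both equations in (2.4) hold, and they determine $\alpha$ uniquely, as in Lemma 3.1.

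Using (3.1) we obtain, again for small $\varepsilon$,

$$\|y_k^\delta-F(x_{k-1})\|=\frac{b+O(\varepsilon)}\rho\,\delta>\tau\delta,\qquad \|y_k^\delta-F(x_k)\|=(b+O(\varepsilon))\,\delta<\tau\delta.$$

So frame $k$ consists of exactly this step, and $x_k^\delta=x_k$. In view of (7.6) this completes the proof of (7.1).

To check the noise level, note that $T(x_k^\dagger-x_{k-1})=Th+g_k-\xi=O(\delta)$. By (3.1),

$$y_k^\delta-F(x_k^\dagger)=\xi+(\ell-g_k)+(A-T)h+O(\varepsilon\delta)=O(\varepsilon\delta),$$

which gives (2.3) for small $\varepsilon$. If $F$ is linear we take $R=I$, and the noise equals $\xi$.

We now fix $\varepsilon$. The coefficients of $w_k$ are those of $x_k^\dagger-x_0$ multiplied by $\sigma_i^{-2\nu}$, and $\sigma_i^{-1-2\nu}\lesssim(t/\theta_j)^\mu$ in (7.5). This gives (7.2). If $\nu<1/2$ and $1\le k'<k\le K$, then

$$\begin{aligned}\|w_k-w_{k'}\|^2&\lesssim\delta^2+\frac{\delta^2t^{2\mu}}J\sum_{j=1}^J\theta_j^{-2\mu}\min\{1,\theta_j(k-k')\}^2\\ &\lesssim\delta^2\Big(1+\frac{t^{2\mu}}J\Big)(k-k')^{2\mu},\end{aligned}$$

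because the $\theta_j$ are geometric and $0<\mu<1$. Since $\theta_J\ge1/K$, the last bound with $K$ in place of $k-k'$ also holds for $\|w_k-w_0\|^2$. Raising these inequalities to the power $p_\nu/2=1/(2\mu)$ and summing over a partition, we obtain (7.3). □

To deduce Theorem 2.3 it remains to choose the parameters. Let $\Lambda=V/\delta$ and $K_0=\lceil1/(\chi\varepsilon)\rceil$, and let $\gamma>0$ be a small constant. For $J=1$, (7.2) implies

$$\operatorname{var}_p(w)\le2C\delta\,t^\mu K^{1/p}. \tag{7.7}$$

For part (a) we distinguish the three cases of (2.7).

If $p<p_\nu$ or $p=1$, take $J=1$, $K=K_0$ and $t=(\gamma\Lambda)^{1/\mu}$.

If $p=p_\nu>1$, take $K=\lfloor(\gamma\Lambda)^p\rfloor$, let $J$ be the largest integer with $\chi^{-J}\le\varepsilon K$, and take $t=t_0J^{p/2}$. Then $t^\mu/\sqrt J=t_0^\mu$, and $J$ is comparable to $\log\Lambda$ for small $\delta$.

If $p>p_\nu$, take $J=1$, $K=\lfloor(\gamma\Lambda)^p\rfloor$ and $t=t_0$.

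In each case (7.3) or (7.7) gives $\operatorname{var}_p(w)\le V$ for small $\gamma$, and $\delta\sqrt{Kt}$ is comparable to $\mathcal E$ for small $\delta$. Since $\Lambda\to\infty$ and $\mathcal E\to0$ as $\delta\to0$, the hypotheses of Lemma 7.1 are eventually satisfied. By (7.1) the same is true for those of Theorem 2.1, and (a) follows.

For (b) take $J=1$ and $t=(\omega/(C\delta))^{1/\mu}$, with $C$ from (7.2). Then $\delta\sqrt{Kt}$ is a fixed multiple of $\sqrt K E_{\rm opt}(\omega)$. The hypotheses of Lemma 7.1 and Theorem 2.2 hold if the constant $c$ in (b) is small enough.

For (c) take $J=1$, $t=t_0$ and $K=\lfloor(\gamma\Lambda)^2\rfloor$. Then $\delta\sqrt{Kt}\to\gamma V\sqrt{t_0}$ as $\delta\to0$. The claim follows from (7.1) and (7.7) if $\gamma$ is sufficiently small, depending also on $C_RV$ and $\eta$. □

*Remark 7.2.* The accumulated error can be removed by one linear step that is centered at $x_0$, in the spirit of [**1**]. After frame $k$ put $A=F'(x_k^\delta)$, let $\bar x_k$ be the metric projection of $x_0$ onto

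$$\{x:\ \|A(x-x_k^\delta)\|\le2(\tau+1)\delta\},$$

and start the next frame from $\bar x_k$. Assume (2.6) with $\|w_k\|\le\omega\le L/C_R$, and the first condition in (2.8) with $\eta\le\eta_0/2$.

If $C_R\|\bar x_{k-1}-x_{k-1}^\dagger\|\le\eta$, where $\bar x_0=x_0$, then frame $k$ is well-defined, and $x_k^\dagger$ belongs to the above set by (3.2) and (3.6). For $\bar e=\bar x_k-x_k^\dagger$ the classical argument for the residual method, which here uses the projection property, (3.3) and the interpolation inequality, gives

$$\|\bar e\|^2\le\langle x_0-x_k^\dagger,\bar e\rangle\le(2+L)\,\omega\,\|A\bar e\|^{2\nu}\|\bar e\|^{1-2\nu},\qquad \|A\bar e\|\le4(\tau+1)\delta.$$

Hence $\|\bar e\|\le CE_{\rm opt}(\omega)$, with $C$ depending only on $\tau$ and $L$. If $\delta$ is so small that $C\,C_RE_{\rm opt}(\omega)\le\eta$, this bound holds for all $k$ by induction, with no condition on the variation of the source elements.
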